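# A Short Proof of Efficient Verification of Anticoncentrated Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bennink's EVAQS algorithm estimates the fidelity $F$ between a prepared state and a classically specified pure target, consulting two target amplitudes per copy. Its main guarantee has two parts: the estimate is correct, and its variance is an explicit quantity proportional to $1-F$. Here I obtain both from one application each of the parallelogram law and the Pythagorean theorem. The factor $1-F$ appears before any moment is computed, so no interference terms have to be summed and cancelled, and no expansion about $F=1$ is needed. The argument also shows that the original small-infidelity formula bounds the asymptotic variance at every fidelity. It covers mixed states and gives a finite-sample guarantee.

## I. INTRODUCTION

A quantum processor that is meant to prepare a state $\tau$ will in practice prepare some other state $\mu$, and one would like to know their fidelity $F$. The swap test [1] measures it if trusted copies of $\tau$ are at hand. With only a classical description of $\tau$, one can sample Pauli observables [2, 3], which is economical when few of them matter, or measure in random Clifford bases [4], which takes large circuits.

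Bennink's algorithm EVAQS [5] uses a small circuit and two possibly unnormalized amplitudes of $\tau$ per trial. It is designed for targets spread over much of the computational basis. Two later protocols are close relatives. Huang, Preskill and Soleimanifar [6] also compare pairs of amplitudes, and bound the fidelity through the spectral gap of a Markov chain. Park *et al.* [7] use a similar fan-out circuit, with a cost governed by a Pauli expansion. These papers analyze different estimators, and the only derivation of the EVAQS guarantee that I know of is the original one.

That derivation has three stages. It expands the outcome probabilities and sums the terms to prove correctness. It then evaluates two further double sums, obtaining the variance as a difference of terms that are individually not small. Finally it substitutes a trigonometric parametrization of $\mu$, approximates, and cancels terms to expose the factor $1-F$.

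In this paper I replace these calculations by two marginals of one probability distribution, Eqs. (8) and (9). The key observation is that the amplitude of the "mismatch" outcome is antisymmetric in $\mu$ and $\tau$. The component of $\mu$ along $\tau$ can therefore be deleted at the outset, and what remains is orthogonal. Summing the marginals gives correctness. Summing them against the importance ratios gives the variance, already in its final form.

The algorithm and its outcome probabilities, Eq. (7), are Bennink's. He also uses the decomposition (2), but only in his last stage. The sum of Eq. (9) over $x$ is Lagrange's identity, and the treatment of the ratio estimator is the usual one from importance sampling [8]. Everything needed is proved below.

One qualification carries over from [5]. The cost estimate $N\approx4\epsilon^{-2}(1-F)\,d\,p_{\rm coll}$ is presented there as a heuristic, obtained from the variance formula by an assumption about where the error lies. I derive it under that assumption and show in Appendix A that some such assumption is necessary. Appendix B shows that different post-processing makes the same circuit efficient for anticoncentrated targets whatever the error.

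## II. RESULTS

### A. The EVAQS Algorithm

Let $\mu$, $\tau$ and an auxiliary state $\alpha$ be unit vectors in dimension $d=2^n$, with amplitudes indexed by $x\in\{0,1\}^n$. Assume that $\alpha_x\neq0$ whenever $\tau_x\neq0$. Define

$$t_x=\tau_x/\alpha_x,\qquad r_x=|t_x|^2,\qquad w_{xy}=r_x+r_y,$$

with $t_x=0$ if $\tau_x=0$. Amplitudes are known only up to normalization, so the algorithm has access to $t'_x=c\,t_x$ and $w'_{xy}=\lambda w_{xy}$, where $c\ne0$ is unknown and $\lambda=|c|^2$.

Each trial starts with a fresh copy of $\mu$ and an ancilla in the state $(|0\rangle+|1\rangle)/\sqrt2$.

1. Generate a pair of strings $x,y$.
   - *General version.* Swap $\mu$ with a copy of $\alpha$, controlled on the ancilla. Measure both registers in the computational basis to get $x$ and $y$.
   - *Basic version.* Choose $v\in\{0,1\}^n$ uniformly. Apply $|z\rangle\mapsto|z\oplus v\rangle$ to $\mu$, controlled on the ancilla. Measure the register to get $x$, and put $y=x\oplus v$. For this version $\alpha_x\equiv d^{-1/2}$.
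2. Prepare a second ancilla in the state proportional to $t'_y|0\rangle+t'_x|1\rangle$.
3. Make a Bell measurement on the ancillas. Record $b=\pm1$ for the outcomes $(|00\rangle\pm|11\rangle)/\sqrt2$, and $b=0$ for the other two.

If $w_{xy}=0$, skip steps 2 and 3 and record $b=0$. After $N$ independent trials the output is

$$\tilde F=\frac{\tilde A}{\tilde B},\qquad \tilde A=\frac1N\sum_{i}w'_{x_iy_i}b_i,\qquad \tilde B=\frac1N\sum_i w'_{x_iy_i}b_i^2, \tag{1}$$

with $\tilde F=1$ if $\tilde B=0$.

### B. Performance

#### 1. Accuracy and Sample Cost

Write $F=|\langle\tau|\mu\rangle|^2$ and $I=1-F$. After a choice of global phase,

$$\mu=\sqrt F\,\tau+\sqrt I\,\sigma, \tag{2}$$

where $\sigma$ is a unit vector orthogonal to $\tau$ (arbitrary if $I=0$). For any vector $\psi$ let $R_\psi=\sum_x r_x|\psi_x|^2$. Angle brackets around a random variable denote its expectation.

**Theorem.** *For both versions of the algorithm and every $\mu$:*

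*(i) $\langle\tilde A\rangle=\lambda F$, $\langle\tilde B\rangle=\lambda$, and $\langle\tilde F\rangle=F+O(N^{-1})$.*

*(ii) $\operatorname{Var}\tilde F=V/N+O(N^{-3/2})$, where*

$$V=2FI\,(R_\tau+R_\sigma)+I^2\,(R_\tau+R_\mu). \tag{3}$$

*(iii) $FV_0\le V\le V_0$, where*

$$V_0=2I\,(R_\tau+R_\sigma)=2I\sum_{x:\,\tau_x\ne0}\frac{|\tau_x|^2\left(|\tau_x|^2+|\sigma_x|^2\right)}{|\alpha_x|^2}. \tag{4}$$

*(iv) For every $N\ge1$ and $\epsilon>0$,*

$$\Pr\left(|\tilde F-F|\ge\epsilon\right)\le\frac{2(R_\tau+R_\sigma)(\sqrt I+\epsilon)^2}{N\epsilon^2}. \tag{5}$$

The $O$ terms refer to $N\to\infty$ with the states fixed. Parts (i)–(iii) are the main result of [5], with its approximations made precise. Equation (3) equals the variance found there for arbitrary $F$, as checked in Sec. III C, and $V_0/N$ is its small-infidelity formula. Part (iv) is a by-product.

To read off the cost, note that $R_\tau=1+\chi^2$, where $\chi^2$ is the chi-square divergence of $|\tau|^2$ from $|\alpha|^2$. In the basic version $R_\tau=d\,p_{\rm coll}$, with $p_{\rm coll}=\sum_x|\tau_x|^4$. The assumption made in [5] is that $R_\sigma$ is comparable to $R_\tau$. If $R_\sigma\le\kappa R_\tau$, then by (iii) the leading variance $V/N$ is at most $\epsilon^2$ once

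$$N\ge\frac{2(1+\kappa)\,I\,(1+\chi^2)}{\epsilon^2}. \tag{6}$$

Taking $\kappa=1$ gives Bennink's cost estimate, including the constant 4. If $|\tau_x|=|\alpha_x|=d^{-1/2}$ for all $x$, then $\kappa=1$ is valid for every $\mu$, and $V=2(1-F^2)$.

#### 2. Robustness to a Mischaracterized Auxiliary State

Suppose that the circuit prepares $\alpha$ but the classical calculation uses $\tilde\alpha$, also nonzero on the support of $\tau$. Then the algorithm estimates the fidelity with the normalized state $\tilde\tau_x\propto\tau_x\alpha_x/\tilde\alpha_x$, and

$$|F(\mu,\tau)-F(\mu,\tilde\tau)|\le\delta_{\rm rms},\qquad \delta_{\rm rms}^2=\sum_{x:\,\tau_x\ne0}|\tau_x|^2\left|\frac{\alpha_x}{\tilde\alpha_x}-1\right|^2.$$

This sharpens the bound $2\delta_{\rm rms}/(1-\delta_{\rm rms})$ of [5].

## III. METHODS

Sections III A and III B contain the whole proof of the theorem. Neither the outcome probabilities nor $\tilde F$ depend on $c$, while $\tilde A$ and $\tilde B$ scale with $\lambda$. We may therefore take $c=1$.

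### A. Proof of Correctness

In the general version, outcome $(x,y)$ leaves the first ancilla in the unnormalized state

$$\tfrac1{\sqrt2}\left(\mu_x\alpha_y|0\rangle+\alpha_x\mu_y|1\rangle\right).$$

The same expression holds in the basic version, where the factor $\alpha_x=\alpha_y=d^{-1/2}$ accounts for the probability of drawing $v=x\oplus y$. The second ancilla is $(t_y|0\rangle+t_x|1\rangle)/\sqrt{w_{xy}}$. Since $\alpha_xt_x=\tau_x$, the outcome probabilities $p(x,y,b)$ satisfy

$$\pi(x,y,\pm1)\equiv w_{xy}\,p(x,y,\pm1)=\tfrac14\,|\mu_x\tau_y\pm\tau_x\mu_y|^2. \tag{7}$$

When $w_{xy}=0$ both sides vanish.

Summing (7) over $y$ gives $\frac14\|\mu_x\tau\pm\tau_x\mu\|^2$. By the parallelogram law,

$$\sum_{y}\sum_{b=\pm1}\pi(x,y,b)=\tfrac12\left(|\tau_x|^2+|\mu_x|^2\right). \tag{8}$$

For the minus sign, the first term of (2) drops out: $\mu_x\tau-\tau_x\mu=\sqrt I\,(\sigma_x\tau-\tau_x\sigma)$. Since $\tau$ and $\sigma$ are orthonormal, the Pythagorean theorem gives

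$$\sum_y\pi(x,y,-1)=\tfrac I4\left(|\tau_x|^2+|\sigma_x|^2\right). \tag{9}$$

Now sum over $x$. By (8), $\pi$ is a probability distribution. By (9), it gives $b=-1$ the probability $I/2$. Hence

$$\langle wb^2\rangle=1,\qquad\langle wb\rangle=\mathbb E_\pi[b]=1-I=F.$$

These are the first two statements of (i). The bias is treated together with the variance.

### B. Derivation of the Variance

#### 1. One Trial

The variable $G=w(b-Fb^2)$ has mean zero, and $\langle G^2\rangle=\mathbb E_\pi[w\,(b-F)^2]$. Because $\pi$ is symmetric in $x$ and $y$, we can replace $w=r_x+r_y$ by $2r_x$ in this expectation. For $b=\pm1$ we have $(b-F)^2=I^2+4F\,\mathbf 1[b=-1]$. So (8) and (9) give

$$\langle G^2\rangle=\mathbb E_\pi\!\left[2r_x\left(I^2+4F\,\mathbf 1[b=-1]\right)\right]=I^2(R_\tau+R_\mu)+2FI(R_\tau+R_\sigma)=V.$$

The second term is $FV_0$. Applying the Cauchy–Schwarz inequality to (2) gives $|\mu_x|^2\le|\tau_x|^2+|\sigma_x|^2$, and therefore

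$$R_\tau+R_\mu\le2(R_\tau+R_\sigma). \tag{10}$$

The first term thus lies between $0$ and $IV_0$, which proves (iii).

#### 2. Many Trials

Let $\bar G=\tilde A-F\tilde B$ be the sample mean of $G$, and put $D=1-\tilde B$ and $\Delta=\tilde F-F$. Since $|\tilde A|\le\tilde B$, we have $|\Delta|\le2$ and $\bar G=\tilde B\Delta$, even when $\tilde B=0$. Equivalently,

$$\Delta=\bar G+D\Delta. \tag{11}$$

Write $\|X\|_q=\langle|X|^q\rangle^{1/q}$. The mean of $N$ independent copies of a centered variable $X$ has fourth moment at most $3\langle X^4\rangle/N^2$. So $\|\bar G\|_4$ and $\|D\|_4$ are $O(N^{-1/2})$, and by (11) so is $\|\Delta\|_4$. It follows that

$$\|\Delta-\bar G\|_2\le\|D\|_4\|\Delta\|_4=O(N^{-1}).$$

As $\bar G$ has mean zero and variance $V/N$, this completes (i) and (ii).

For (iv), suppose that $|\Delta|\ge\epsilon$. Then $|\bar G|\ge\epsilon\tilde B$, so $|\bar G|+\epsilon|D|\ge\epsilon$. By Markov's inequality and the triangle inequality, this has probability at most $(\|\bar G\|_2+\epsilon\|D\|_2)^2/\epsilon^2$. By (iii), (8) and (10),

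$$N\|\bar G\|_2^2\le2I(R_\tau+R_\sigma),\qquad N\|D\|_2^2\le\mathbb E_\pi[w]=R_\tau+R_\mu\le2(R_\tau+R_\sigma).$$

Substituting gives (5). ∎

### C. Agreement with the Original Formulas

In [5] the leading variance is written as $N^{-1}\sum_xr_xQ_x$, with

$$Q_x=(1+F^2)\left(|\mu_x|^2+|\tau_x|^2\right)-4F\operatorname{Re}\left(\tau_x^*\mu_x\langle\mu|\tau\rangle\right).$$

Since $1+F^2=I^2+2F$, this is

$$Q_x=I^2\left(|\mu_x|^2+|\tau_x|^2\right)+2F\,\|\mu_x\tau-\tau_x\mu\|^2.$$

By (9), $\sum_xr_xQ_x=V$ exactly.

The small-infidelity variance is also quoted there in terms of the error vector $e=\mu-\tau$, as $V_e/N$ with $V_e=2(IR_\tau+R_e)$. The map $\psi\mapsto\sqrt{R_\psi}$ is a seminorm, and $e-\sqrt I\sigma=-(1-\sqrt F)\tau$ with $1-\sqrt F\le I$. Hence

$$\left|\sqrt{V_e}-\sqrt{V_0}\right|\le I\sqrt{2R_\tau}\le\sqrt{I\,V_0}.$$

The two forms therefore agree to leading order in $I$, uniformly in the dimension.

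### D. Extension to Mixed States

Let $\mu$ be a density operator, $F=\langle\tau|\mu|\tau\rangle$, and $\Pi=1-|\tau\rangle\langle\tau|$. Define the state $\sigma$ by $I\sigma=\Pi\mu\Pi$. Read $|\mu_x|^2$ and $|\sigma_x|^2$ as the diagonal entries $\mu_{xx}$ and $\sigma_{xx}$.

Both sides of (8) and (9) are affine in $\mu$, so these identities pass to mixtures. Applying $\mu^{1/2}$ to $|x\rangle=\tau_x^*|\tau\rangle+\Pi|x\rangle$ and taking norms gives

$$\sqrt{\mu_{xx}}\le\sqrt F\,|\tau_x|+\sqrt{I\sigma_{xx}},$$

and (10) follows as before. The rest of the proof used only (8)–(10) and the symmetry of $\pi$, so the theorem holds unchanged.

### E. Derivation of the Robustness Bound

Put $u_x=\tau_x\alpha_x/\tilde\alpha_x$ on the support of $\tau$ and $u_x=0$ elsewhere. The ratios used by the algorithm are proportional to $\tau_x/\tilde\alpha_x=u_x/\alpha_x$. It thus runs exactly as it would with the correct $\alpha$ and the unnormalized target $u$, and the theorem applies to $\tilde\tau=u/\|u\|$.

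The two fidelities differ by at most the operator norm of $|\tau\rangle\langle\tau|-|\tilde\tau\rangle\langle\tilde\tau|$, which is $\sqrt{1-|\langle\tau|\tilde\tau\rangle|^2}$. This is the distance from $\tau$ to the line spanned by $u$, so it is at most $\|\tau-u\|=\delta_{\rm rms}$. ∎

## IV. CONCLUSION

The weighted outcomes of EVAQS are distributed as those of a swap test between $\mu$ and $\tau$, followed by a measurement of both registers. The weight is a sum of one term for each register, so single-register marginals determine the variance as well as the mean. Those marginals follow from two elementary identities for Euclidean norms. They show directly why the variance is proportional to the infidelity, and they identify $R_\sigma$ as the quantity that the usual cost estimate assumes to be moderate.

## Appendix A: Necessity of an Assumption on the Error

Bennink notes that errors on undersampled components are the worst case [5]. The following example shows that they can invalidate the cost estimate by an exponential factor.

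Use the basic version. Let $|s\rangle$ be the uniform superposition of the nonzero strings, and take

$$\tau=d^{-1/4}|0^n\rangle+\sqrt{1-d^{-1/2}}\,|s\rangle,\qquad d\,p_{\rm coll}=1+\frac{\sqrt d-1}{\sqrt d+1}<2.$$

Let $\sigma$ be a unit vector orthogonal to $\tau$ in the span of $|0^n\rangle$ and $|s\rangle$, and define $\mu$ by (2) with any $I>0$. Then $R_\sigma\ge\sqrt d-1$.

By (7), the outcome $b=-1$ requires $x=0^n$ or $y=0^n$, and hence $w\ge\sqrt d$. Its probability under $\pi$ is $I/2$, so its actual probability is at most $I/(2\sqrt d)$. If it never occurs, then $\tilde F=1$. Thus for $N\le\sqrt d/I$ the algorithm reports perfect fidelity with probability at least $1/2$, although the target is anticoncentrated.

## Appendix B: A Bound for Arbitrary Errors

Discarding large weights, a variant of truncated importance sampling [9], removes the dependence on $R_\sigma$ at the price of a higher power of $1/\epsilon$.

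Let $C\ge1+\chi^2$ be a known bound. Independently of the trials, draw $N$ strings $z$ from $|\alpha|^2$, and let $L$ be the average of $|t'_z|^2$. In the basic version this step is classical. Define

$$\hat F=\frac1{NL}\sum_iw'_{x_iy_i}b_i\,\mathbf 1\!\left[w'_{x_iy_i}\le L\sqrt{CN}\right],$$

with $\hat F=0$ if $L=0$. I claim that for every $\mu$ and $0<\epsilon\le1$,

$$\Pr\left(|\hat F-F|>\epsilon\right)\le45\,\epsilon^{-2}\sqrt{C/N}.$$

In particular, $O(d\,p_{\rm coll}/\epsilon^4)$ trials of the basic circuit suffice at constant confidence.

For a fixed threshold $k>0$, let $T_k$ be the sample mean of $wb\,\mathbf 1[w\le k]$. Its variance is at most $k\langle wb^2\rangle/N=k/N$. By (7) and the Cauchy–Schwarz and Markov inequalities,

$$|F-\langle T_k\rangle|^2=\Big|\sum_{w_{xy}>k}\operatorname{Re}\left(\mu_x\mu_y^*\tau_x^*\tau_y\right)\Big|^2\le\sum_{w_{xy}>k}|\tau_x|^2|\tau_y|^2\le\frac{2R_\tau}{k}.$$

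This bound extends to mixed states by convexity. Hence $\langle(T_k-F)^2\rangle\le2C/k+k/N$.

The variable $\ell=L/\lambda$ has mean 1 and variance at most $C/N$. So $|\ell-1|\le\epsilon/3$ except with probability at most $9C/(N\epsilon^2)$. Condition on such an $\ell$. Then $\hat F=T_k/\ell$ with $k=\ell\sqrt{CN}$, and

$$\langle(T_k-F)^2\rangle\le(2/\ell+\ell)\sqrt{C/N}\le4\sqrt{C/N}.$$

Thus $|T_k-F|\le\epsilon/3$ except with probability at most $36\epsilon^{-2}\sqrt{C/N}$. When both estimates hold, $|\hat F-F|=|T_k-\ell F|/\ell\le\epsilon$. Adding the two failure probabilities proves the claim for $N\ge C$, and for $N<C$ it is trivial. ∎
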